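# Non-Monotone Anchors Can Hide the Correlation of Two Gaussian Factors, Even with an Analytic Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchor features, which depend on a single latent factor, are used to identify sparse deep generative models. The first such guarantee allowed anchors to be non-invertible functions of their factors, while a later one asks that they be monotone. We show that smoothness cannot replace monotonicity. Take any model with two Gaussian factors, known anchors and a periodic real-analytic decoder. For every larger absolute correlation below one, we construct a real-analytic model with that correlation, the same anchor features and exactly the same data distribution. We also give a model with two independent factors and strictly increasing anchors whose data can be matched at every correlation. The anchors we construct change direction infinitely often. In the positive direction, known nonconstant anchors always determine the noise variances and sparsity pattern of an analytic model. They determine the whole model, up to signs, under a small-ball condition that our second example only just violates.

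## 1 Introduction

A deep generative model (DGM) explains many observed features by a few latent factors. An analyst who fits one wants to know which features each factor drives, and also how the factors relate to each other. In genomics, for instance, the first question concerns the genes in a pathway, and the second asks whether two pathways are active together.

Moran et al. (2022) approach identifiability through *anchor features*. In their sparse DGM the factors are Gaussian and may be correlated. Each factor has two features that depend on it alone, through a common function that we call its *link*. Their Theorem 1 states that known anchors determine the factors up to coordinate-wise transformations. It is stated for neural networks, but its proof does not use the network form, and it includes a case for non-invertible links. Moran and Krishnan (2026) obtain stronger conclusions, assuming strictly monotone links.

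How far beyond monotone links can these guarantees go? We study this question for real-analytic decoders. An analytic link can fold the line, but its folds are isolated and it has no flat pieces. Since two standardized Gaussian factors have only one free parameter, one might expect the joint law of their anchors to reveal it.

This expectation is false. Our contributions are the following.

- We show that every anchored two-factor model with a periodic analytic decoder has an exact analytic rival at every larger absolute correlation. We also exhibit an injective model with two independent factors that has a rival at every correlation (Theorem 2).
- We record what remains identifiable among analytic models with known anchors. This includes a condition for full identifiability that the injective example shows to be sharp (Theorem 1).
- We prove an exact derandomization theorem. Suppose two correlated Gaussians are passed through separate random channels into the circle, each bounded above and below and very nearly of finite rank. Then deterministic analytic maps produce the same joint law (Theorem 3).

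One special case needs no terminology. For every $\rho\in(0,1)$, there are real-analytic diffeomorphisms $\psi_1,\psi_2$ of $\mathbb R$ such that $\sin\psi_1(X)$ and $\sin\psi_2(Y)$ are *independent* when $X,Y$ are standard normal with correlation $\rho$.

**Related Work.** Anchors were first used in linear models (Arora et al., 2013; Bing et al., 2020). In nonlinear models, Xu et al. (2025) use nondecreasing maps of independent latent variables. The closest result is Theorem 1 of Moran and Krishnan (2026). Under monotonicity and non-degeneracy assumptions, it identifies the anchors, the sparsity pattern, the noise, and the factor law up to coordinate-wise maps. Those authors remark that they use monotonicity to identify the sparsity pattern. In our setting the pattern survives without it, and the factor law does not.

Kivva et al. (2022) weaken injectivity for piecewise affine decoders. Matthes et al. (2025) prove local disentanglement for decoders that are only locally invertible, and our Theorem 1(i) uses a local argument of this kind. The classical counterexamples in nonlinear ICA mix the factors (Hyvärinen and Pajunen, 1999), so they do not preserve anchors. McNeil and Nešlehová (2026) describe the many joint laws that have a given image under coordinate-wise folds. That freedom is unavailable here, because our factors must remain Gaussian.

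Replacing a random rule by a deterministic one is known as purification. Dvoretzky et al. (1951) do this exactly, with measurable rules and finitely many outputs, and Aumann et al. (1983) study approximate versions. Work on non-interactive simulation allows many samples and a small error (De et al., 2018). We know of no earlier exact result with one Gaussian pair, continuous outputs and smooth maps. Imitating randomness by fast oscillation goes back to Young (1937), and our iteration is in the spirit of Nash (1954).

## 2 Sparse DGMs with Analytic Decoders

A data point $x\in\mathbb R^G$ is generated from factors $z\in\mathbb R^K$ as
$$
z\sim\mathcal N_K(0,C),\qquad x\mid z\sim\mathcal N_G\big(f(z),\operatorname{diag}(\sigma_1^2,\dots,\sigma_G^2)\big).
$$
After rescaling the factors, $C$ is a positive definite correlation matrix. Throughout, the decoder $f:\mathbb R^K\to\mathbb R^G$ is real-analytic. Its *sparsity pattern* is the set of pairs $(j,k)$ with $\partial_kf_j\not\equiv0$. This plays the role of the support of the mask $W$ in Moran et al. (2022). Every model we consider satisfies their anchor assumption.

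**A1. (Anchors)** For each factor $k$ there are two known features $j_k\ne j_k'$ and a nonconstant link $t_k$ with $f_{j_k}(z)=f_{j'_k}(z)=t_k(z_k)$.

A *rival* of $(f,C,\sigma)$ is a model $(\tilde f,\tilde C,\tilde\sigma)$ of the same kind, with the same $K$, the same anchor indices and the same law of $x$. We write $\gamma,\varphi,\Phi$ for the standard normal measure, density and distribution function.

### 2.1 Synthetic example

Borrowing the sine link and the correlation $\rho_0=0.6$ from the synthetic example of Moran et al. (2022), let
$$
f(z)=(\sin z_1,\ \sin z_1,\ \sin z_2,\ \sin z_2).
$$
Here $\operatorname{Cov}(x_1,x_3)=e^{-1}\sinh\rho_0$, so the correlation is easy to recover when the link is known. When the link is unknown, Theorem 2 gives a rival with correlation $0.99$.

The two sines have a nonzero covariance and a nonsingular covariance matrix. It follows that both models satisfy Assumptions 2–5 of Moran and Krishnan (2026). Monotonicity is the only hypothesis of their theorem that fails.

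## 3 Limits of Identifiability

**Starting point.** It is easy to hide a correlation approximately. With links $\sin(\omega z)$, the anchors become nearly independent as $\omega$ grows. Yet their covariance $e^{-\omega^2}\sinh(\omega^2\rho)$ is nonzero for $\rho\ne0$, so infinite data still detects the dependence. An exact example must cancel the dependence between *all* functions of the two anchors, using fixed links.

**Roadmap.** Theorem 1 gives the positive results, which are elementary. Theorem 2 gives the examples, and Theorem 3 is the tool behind them.

**What anchors identify.** The next condition concerns only the laws of the anchor means. It holds whenever they have bounded densities, as they do for linear or $\tanh$ links.

**A2. (Small balls)** For every $k$ and every $u\in\mathbb R$,
$$
\liminf_{\varepsilon\to0}\ \varepsilon^{-1/2}\,\mathbb P\big(|t_k(z_k)-u|\le\varepsilon\big)=0 .
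$$

**Theorem 1.** *Consider an analytic model satisfying A1.*

*(i) Every rival has the same noise variances and the same sparsity pattern.*

*(ii) If A2 holds, then every rival has $\tilde C=DCD$ and $\tilde f(Dz)=f(z)$ for some diagonal matrix $D$ of signs.*

The proof is in Appendix A.1.

**What anchors do not identify.** Let $t_\star(z)=-\cos(\pi\Phi(z))$. This link is analytic and has a positive derivative everywhere.

**Theorem 2.** *Consider an analytic model satisfying A1 in which $(z_1,z_2)$ is independent of the other factors, if there are any. Let $\rho_0=C_{12}$, and suppose that either*

*(a) $f$ is periodic in $z_1$ and in $z_2$; or*

*(b) $\rho_0=0$ and $f(z)=H(t_\star(z_1),t_\star(z_2),z_3,\dots,z_K)$, with $H$ analytic on $\mathbb R^K$.*

*Then for every $\rho$ with $|\rho_0|<|\rho|<1$, the model has a rival with $\tilde C_{12}=\rho$ and all other correlations unchanged. No measurable coordinate-wise transformation of $z$, even followed by a permutation, has the law of the rival's factors.*

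*In case (b), the rival's decoder produces the same data distribution under $C$ as under $\tilde C$.*

The proof is in Appendix A.2. The noiseless features $f(z)$ and $\tilde f(\tilde z)$ have the same law, so they can be coupled to be equal. The two solutions then have equal conditional likelihood at every data point. Hence Theorem 1 of Moran et al. (2022) does not extend to analytic decoders.

Case (b) includes the injective decoder
$$
f(z)=(t_\star(z_1),\ t_\star(z_1),\ t_\star(z_2),\ t_\star(z_2)).
$$
Its anchor means follow the arcsine law, which gives every interval of length $\varepsilon$ mass $O(\varepsilon^{1/2})$. So Theorem 1(ii) becomes false if the ratio in A2 is only required to be bounded, even when the true links are strictly increasing.

**Exact derandomization.** Adding independent noise to two factors weakens their correlation. A decoder has no such noise available, but we show that it can reproduce the effect exactly.

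Let $\mathbb T=\mathbb R/\mathbb Z$. A *channel* is a measurable function $\lambda(x,u)$ on $\mathbb R\times\mathbb T$ that is continuous in $u$, lies between two positive constants, and satisfies $\int\lambda(x,u)\,du=1$. It is *tame* if there are bounded measurable functions $v_1,v_2,\dots$ on $\mathbb R$ such that
$$
\sup_u\ \inf_{v\in\operatorname{span}(v_1,\dots,v_n)}\|\lambda(\cdot,u)-v\|_\infty=O(L^{-n})\qquad\text{for every }L\ge1 .
$$

**Theorem 3.** *Let $(X,Y)$ be standard bivariate normal with correlation $\rho\in(0,1)$, and let $\lambda_1,\lambda_2$ be tame channels. Given $(X,Y)$, draw $U$ and $V$ independently with densities $\lambda_1(X,\cdot)$ and $\lambda_2(Y,\cdot)$. Then there are increasing real-analytic diffeomorphisms $\psi_1,\psi_2$ of $\mathbb R$ such that*
$$
(\psi_1(X),\psi_2(Y))\bmod 1\ \overset{d}{=}\ (U,V).
$$

The proof is in Appendix A.3.

**Proof idea:** We remove the randomness on a growing interval, replacing it by fast winding around the circle. Each enlargement creates a small error in the joint density, which is an infinite sum of products $p_i(u)q_i(v)$. Because the error comes from a bounded interval, its terms decay faster than any exponential.

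We cancel each term by adjusting both channels far out in the tails, where they are still random. The tails carry little probability, but the $n$th adjustment costs only a factor exponential in $n$. They can therefore absorb the whole error. The joint law is exact after every stage, and no randomness remains in the limit.

**Connection to the sparse VAE.** Moran et al. (2022) fit their model with an identity prior covariance. By Theorem 2(b), such a model can match the data perfectly, with monotone anchors, when the generating factors have correlation $0.99$. A change in that correlation between training and test data can also leave the data distribution unchanged. These are statements about distributions, so no fitting algorithm avoids them.

## 4 Discussion

For analytic decoders, known anchors settle which factors drive which features. They need not settle how the factors relate, even when there are only two factors and both are Gaussian. That second conclusion needs a further assumption, such as monotonicity of all candidate links or the condition A2.

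Our construction has limitations. The links it produces fold infinitely often, and we do not bound how fast their frequency grows. We make no claim that they are finite neural networks. The construction also treats a pair of factors that is independent of the rest. We do not know whether analytic links can make the anchors of three or more mutually correlated factors jointly independent.

## A Proofs

### A.1 Proof of Theorem 1

**Noise.** For an anchor pair $j,j'$, the difference $x_j-x_{j'}$ has variance $\sigma_j^2+\sigma_{j'}^2$. Near zero, the ratio of the characteristic functions of $x_j$ and $x_{j'}$ is $\exp(-(\sigma_j^2-\sigma_{j'}^2)s^2/2)$. So both variances are determined.

Write $t(z)=(t_k(z_k))_{k\le K}$. Suppose that another feature $j$ has $\delta^2=\sigma_j^2-\tilde\sigma_j^2>0$. Dividing characteristic functions gives
$$
\big(t(z),\,f_j(z)+\delta\xi\big)\overset d=\big(\tilde t(\tilde z),\,\tilde f_j(\tilde z)\big),
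$$
where $\xi$ is an independent standard normal.

Nonconstant analytic functions on $\mathbb R$ have countable fibers. The image of $(\tilde t,\tilde f_j)$ is therefore a $\sigma$-compact set with countable sections in the last coordinate. The right side gives this set probability one and the left side gives it probability zero, a contradiction. By symmetry $\sigma=\tilde\sigma$, and hence $f(z)\overset d=\tilde f(\tilde z)$.

**Sparsity pattern.** In each model, the critical points of the links cut $\mathbb R^K$, up to a null set, into countably many open boxes. On each box, $t$ (or $\tilde t$) is a coordinate-wise analytic diffeomorphism onto an open box.

Since the laws agree, there are boxes $B,\tilde B$ such that $f(z)\in\tilde f(\tilde B)$ for a set of $z\in B$ of positive measure. For these $z$ we have $f(z)=\tilde f(\chi(z))$, where $\chi=(\tilde t|_{\tilde B})^{-1}\circ t$. By analyticity, this identity holds on the whole open box $B\cap t^{-1}(\tilde t(\tilde B))$.

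As $\chi$ is a coordinate-wise diffeomorphism, $\partial_kf_j$ vanishes on this box exactly when $\partial_k\tilde f_j$ vanishes on its image. Analytic continuation proves (i).

**Full identifiability.** Suppose that $t_k$ or $\tilde t_k$ has a critical point with value $u$. By Taylor's theorem, their common law gives $[u-\varepsilon,u+\varepsilon]$ mass at least $c\sqrt\varepsilon$, for some $c>0$ and all small $\varepsilon$. This contradicts A2.

Both links are thus strictly monotone with the same law, so $\tilde t_k(s)=t_k(\pm s)$. Change signs so that $\tilde t=t$. Applying $t^{-1}$ to the anchor coordinates gives $(z,f(z))\overset d=(\tilde z,\tilde f(\tilde z))$, which proves (ii). ∎

### A.2 Proof of Theorem 2

We may reflect $z_2$ in either model, so assume $0\le\rho_0<\rho$. Let $(X,Y)$ have correlation $\rho$.

**Case (a).** Let $\ell_1,\ell_2$ be the periods, and put $s=\sqrt{\rho_0/\rho}<1$. Let $\xi_1,\xi_2$ be independent standard normals. The density of $(sx+\sqrt{1-s^2}\,\xi_k)/\ell_k \bmod 1$ is
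$$
\lambda_k(x,u)=\sum_{m\in\mathbb Z}e^{-2\pi^2m^2(1-s^2)/\ell_k^2}\cos\big(2\pi m(u-sx/\ell_k)\big).
$$
This is a translate of a fixed positive continuous density on $\mathbb T$, so it is a channel. Truncating the series shows that it is tame.

The pair $(sX+\sqrt{1-s^2}\,\xi_1,\ sY+\sqrt{1-s^2}\,\xi_2)$ is standard normal with correlation $s^2\rho=\rho_0$. Theorem 3 therefore gives $\psi_1,\psi_2$ such that $(\ell_1\psi_1(X),\ell_2\psi_2(Y))$ and $(z_1,z_2)$ have the same law modulo the periods. Take
$$
\tilde f(z)=f\big(\ell_1\psi_1(z_1),\ \ell_2\psi_2(z_2),\ z_3,\dots,z_K\big).
$$

**Case (b).** Apply Theorem 3 with $\lambda_1=\lambda_2=1$. Then $\cos2\pi\psi_1(X)$ and $\cos2\pi\psi_2(Y)$ are independent arcsine variables, as are $t_\star(z_1)$ and $t_\star(z_2)$. Take
$$
\tilde f(z)=H\big(\cos2\pi\psi_1(z_1),\ \cos2\pi\psi_2(z_2),\ z_3,\dots,z_K\big).
$$
The two cosines are also independent arcsine variables when their inputs are independent. This proves the last claim of the theorem.

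**Conclusion.** In both cases $\tilde f$ is analytic and inherits A1. The other factors are independent of the first two, so with $\tilde\sigma=\sigma$ we obtain a rival.

The inequality of Gebelein (1941) states that square-integrable functions of two jointly normal variables have absolute correlation at most that of the variables. So coordinate-wise maps and permutations cannot increase $\sum_{k<l}|C_{kl}|$. This sum is strictly larger for $\tilde C$. ∎

### A.3 Proof of Theorem 3

The proof has five steps:

1. Find orthonormal directions supported in the tails.
2. Describe rules that are deterministic on an interval and random outside it.
3. Enlarge the interval, at the price of a small error.
4. Cancel the error exactly.
5. Pass to the limit.

Here $x,y$ denote real numbers, and functions on $\mathbb T$ are viewed as periodic functions on $\mathbb R$.

**Step 1. Directions in the tails.** Put $\kappa=\rho/(1-\rho^2)$, and define $h:\mathbb R\to\ell^2$ by
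$$
h(x)=(1-\rho^2)^{-1/4}\,e^{-\kappa\rho x^2/2}\Big(\sqrt{\kappa^m/m!}\;x^m\Big)_{m\ge0}.
$$
Then $\langle h(x),h(y)\rangle$ is the density of $(X,Y)$ with respect to $\gamma\otimes\gamma$. The map $h$ is continuous, and $\|h(x)\|=O(e^{x^2/4})$ is $\gamma$-integrable.

For a signed measure $\mu$ with $\int\|h\|\,d|\mu|<\infty$, write $\hat\mu=\int h\,d\mu$. For a bounded function $v$, write $\hat v=\int hv\,d\gamma$. We have $\langle\hat\mu,\hat\gamma\rangle=\mu(\mathbb R)$, and in particular $\|\hat\gamma\|=1$.

**Lemma 1.** *There is $A=A(\rho)>1$ with the following property. Given $n\ge1$ and at most $2n$ vectors in $\ell^2$, there is a function $\zeta$ supported on $[\sqrt n,2\sqrt n]$, with $|\zeta|\le A^n$, such that $\hat\zeta$ is a unit vector orthogonal to the given vectors.*

*Proof.* For a polynomial $p(y)=\sum_{m\le2n}c_my^m$, put
$$
\zeta_p(x)=p(x/\sqrt n)\,e^{\kappa\rho x^2/2}\,\varphi(x)^{-1}\,\mathbf 1_{[\sqrt n,2\sqrt n]}(x).
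$$
There are $2n+1$ coefficients, so some $p$ with $\int_1^2p^2=1$ meets the orthogonality constraints. Expanding $p$ in the Legendre polynomials of $[1,2]$ gives $\sum|c_m|\le A_0^n$ for an absolute constant $A_0$.

The $m$th entry of $\hat\zeta_p$ is
$$
(1-\rho^2)^{-1/4}\sqrt{\kappa^m/m!}\;n^{(m+1)/2}\int_1^2y^mp(y)\,dy .
$$
For $m\le2n$ we have $m!\le(2n)^m$, and so $|\int_1^2y^mp|\le(2/\kappa)^{m/2}\|\hat\zeta_p\|$. Hence
$$
1=\sum_mc_m\int_1^2y^mp\ \le\ A_0^n\max(1,2/\kappa)^n\,\|\hat\zeta_p\|.
$$
Also $|\zeta_p|\le\sqrt{2\pi}\,(4A_0e^{2\kappa\rho+2})^n$. Take $\zeta=\zeta_p/\|\hat\zeta_p\|$. ∎

We now build a basis that contains such directions. Let $w_1=\hat\gamma$. Let $w_2,w_3,\dots$ cycle through three sequences: the standard basis of $\ell^2$, the vectors $\hat v_j$ from the tameness of $\lambda_1$, and those from $\lambda_2$. For $n=1,2,\dots$ define:

- $e_{2n-1}$ to be the normalized component of $w_n$ orthogonal to $e_1,\dots,e_{2n-2}$, or zero if that component vanishes;
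- $e_{2n}=\hat\zeta_n$, where Lemma 1 supplies $\zeta_n$ with $\hat\zeta_n\perp e_1,\dots,e_{2n-1}$.

The nonzero $e_m$ form an orthonormal basis, with $e_1=\hat\gamma$.

For a continuous map $F:\mathbb T\to\ell^2$, set
$$
F_m(u)=\langle F(u),e_m\rangle,\qquad \|F\|_{(L)}=\sum_mL^m\|F_m\|_\infty .
$$
Call $F$ *rapid* if $\|F\|_{(L)}<\infty$ for every $L\ge1$.

Note that $|F_m(u)|$ is at most the distance from $F(u)$ to $\operatorname{span}(e_1,\dots,e_{m-1})$. For $m\ge2$, this span contains the first $\lfloor(m-2)/6\rfloor$ members of each of the three sequences. Two facts follow.

**(F1)** By tameness, the maps $u\mapsto\widehat{\lambda_k(\cdot,u)}$ are rapid.

**(F2)** Let $\alpha^\eta(u)$ be signed measures on a fixed bounded interval, with total variation bounded uniformly in $u$ and $\eta$. Suppose that each $\hat\alpha^\eta$ is continuous and that $\sup_u\|\hat\alpha^\eta(u)\|\to0$ as $\eta\to0$. Then each $\hat\alpha^\eta$ is rapid, and $\|\hat\alpha^\eta\|_{(L)}\to0$ for every $L$.

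To see (F2), observe that the factor $1/\sqrt{m!}$ in $h$ makes $|\langle h(x),e_m\rangle|$ decay faster than any exponential, uniformly on bounded intervals. Now apply dominated convergence to the sum over $m$.

**Step 2. Partly deterministic rules.** A *rule of radius* $R\in\{0,1,2,\dots\}$ is a pair $(g,\lambda)$, where $\lambda$ is a channel defined for $|x|>R$. If $R=0$, then $g=0$ and terms involving $g$ below are omitted. Otherwise $g$ is entire and positive on $\mathbb R$, with
$$
\sum_{j\in\mathbb Z}\max_{[j,j+1]}g<\infty,\qquad\int_{\mathbb R} g=\gamma([-R,R]).
$$
Define the increasing bijection $\Theta:\mathbb R\to(-R,R)$ by
$$
\Phi(\Theta(s))=\Phi(-R)+\int_{-\infty}^sg.\tag{1}
$$
On input $x$, the rule outputs $\Theta^{-1}(x)\bmod1$ if $|x|<R$, and a draw from $\lambda(x,\cdot)$ if $|x|>R$.

For a standard normal input, the joint law of input and output is $a(u)(dx)\,du$, where
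$$
a(u)=\sum_{j\in\mathbb Z}g(u+j)\,\delta_{\Theta(u+j)}+\lambda(\cdot,u)\mathbf 1_{\{|x|>R\}}\,\gamma .
$$
These measures have uniformly bounded mass, and $\hat a$ is continuous. Since $\int a(u)\,du=\gamma$,
$$
\int_{\mathbb T}\hat a_m(u)\,du=0\qquad(m\ge2).\tag{2}
$$

Apply two rules, with measures $a$ and $b$, to $X$ and $Y$, using independent draws. The outputs have joint density $\langle\hat a(u),\hat b(v)\rangle$.

Let $\Gamma(u,v)$ be this density for the rules $(0,\lambda_1)$ and $(0,\lambda_2)$, so that $\Gamma$ is the density of $(U,V)$. Call a pair of rules *exact* if $\hat a$ and $\hat b$ are rapid and $\langle\hat a(u),\hat b(v)\rangle=\Gamma(u,v)$ for all $u,v$. By (F1), the initial pair is exact.

**Step 3. Enlarging the interval.**

**Lemma 2.** *Let $(g,\lambda)$ be a rule of radius $R$ with $\lambda\ge\delta>0$. For all small $\eta>0$ there is a rule $(g^+,\lambda^+)$ of radius $R+1$, with measures $a^+$, such that:*

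1. *$g^+\ge g$ on $\mathbb R$, and $|g^+-g|\le2^{-R}$ on the complex disc $|s|\le R$;*
2. *$\lambda^+\ge\delta/2$;*
3. *$\alpha(u)=a^+(u)-a(u)$ has total mass zero for each $u$, the map $\hat\alpha$ is rapid, and $\|\hat\alpha\|_{(L)}\to0$ as $\eta\to0$ for every $L$.*

*Proof.* Cut $\{R<|x|\le R+1\}$ into intervals $J_i$ of length at most $\eta$. Index them from left to right by $i=-r,\dots,-1,1,\dots,r$, with the negative indices on the negative half-line. Put
$$
m_i(u)=\int_{J_i}\lambda(x,u)\,\gamma(dx).
$$
Using Fejér means, choose positive trigonometric polynomials $m_i^*$ with
$$
\int_{\mathbb T}m_i^*=\gamma(J_i),\qquad\sum_i\|m_i^*-m_i\|_\infty\le\eta .
$$
Let $d=\sum_i(m_i^*-m_i)$. This function has mean zero and satisfies $|d|\le\eta$.

The function $\tau(s)=\Phi(s)-\Phi(s-1)$ is entire and positive on $\mathbb R$, and $\sum_j\tau(s+j)=1$. With $J=(R+1,R+2]$ and a large integer $M$, define
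$$
g^+(s)=g(s)+\sum_i\tau(s-Mi)\,m_i^*(s),\qquad
\lambda^+(x,u)=\lambda(x,u)-\frac{d(u)}{\gamma(J)}\mathbf 1_J(x).
$$
The $i$th new term of $g^+$ has periodization $m_i^*$ and integral $\gamma(J_i)$. So for small $\eta$ this is a rule of radius $R+1$ with property 2. Property 1 holds for large $M$, since $\tau(s-Mi)\to0$ uniformly on discs.

The total mass of $\alpha(u)$ is $\sum_i(m_i^*-m_i)(u)-d(u)=0$. Its total variation is thus at most twice the mass of $a(u)$, and it is supported on $[-R-2,R+2]$. For $u\in[0,1]$,
$$
\begin{aligned}
\hat\alpha(u)={}&\sum_jg(u+j)\big[h(\Theta^+(u+j))-h(\Theta(u+j))\big]-\frac{d(u)}{\gamma(J)}\int_Jh\,d\gamma\\
&+\sum_i\Big[m_i^*(u)\sum_j\tau(u+j)\,h\big(\Theta^+(u+j+Mi)\big)-\int_{J_i}h(x)\lambda(x,u)\,\gamma(dx)\Big].
\end{aligned}
$$
As $M\to\infty$, the summands of $g^+$ move apart. They have the same order and the same masses as the intervals $J_{-r},\dots,J_{-1},[-R,R],J_1,\dots,J_r$. By (1), locally uniformly in $s$,
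$$
\Theta^+(s)\to\Theta(s),\qquad\operatorname{dist}\big(\Theta^+(s+Mi),J_i\big)\to0 .
$$
The tails of the sums over $j$ are small uniformly in $u$ and $M$. Let $\omega$ be the modulus of continuity of $h$ on $[-R-2,R+2]$. For $M=M(\eta)$ large enough, we obtain
$$
\sup_u\|\hat\alpha(u)\|\le c\,(\omega(\eta)+\eta),
$$
where $c$ does not depend on $\eta$. Now (F2) gives property 3. ∎

**Step 4. Cancelling the error.**

**Lemma 3.** *Every exact pair of radius $R$ can be followed by an exact pair of radius $R+1$ whose functions $g^+$ satisfy property 1 of Lemma 2.*

*Proof.* Let $\delta>0$ be a lower bound for both channels. Apply Lemma 2 to both rules, obtaining $a^+=a+\alpha$ and $b^+=b+\beta$. Since $\alpha(u)$ and $\beta(v)$ have mass zero, $\hat\alpha_1=\hat\beta_1=0$. Hence
$$
\langle\hat a^+(u),\hat b^+(v)\rangle-\Gamma(u,v)
=\sum_{m\ge2}\big[\hat\alpha_m(u)\hat b^+_m(v)+\hat a_m(u)\hat\beta_m(v)\big]
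=\sum_{i\ge0}p_i(u)q_i(v).\tag{3}
$$
In the last sum we list the products in order and rescale their factors so that $\|p_i\|_\infty=\|q_i\|_\infty$. If a product vanishes identically, we set both factors to zero.

By (2), every $p_i$ and $q_i$ has mean zero. The two products with index $m$ have $i\le2m$. So Cauchy–Schwarz gives, for every $L\ge1$,
$$
\sum_iL^i\|p_i\|_\infty\le\big(\|\hat\alpha\|_{(L^2)}\|\hat b^+\|_{(L^2)}\big)^{1/2}+\big(\|\hat a\|_{(L^2)}\|\hat\beta\|_{(L^2)}\big)^{1/2}.\tag{4}
$$
The right side is finite and tends to zero with $\eta$.

Let $N>(R+1)^2$. For $n\ge N$, write $P_n=\hat a^+_{2n}$ and $Q_n=\hat b^+_{2n}$ for the coordinates along $\hat\zeta_n$. We spread these out and put the error terms in the gaps. For $i\ge0$, define
$$
(P'_{N+2i},Q'_{N+2i})=(P_{N+i},Q_{N+i}),\qquad(P'_{N+2i+1},Q'_{N+2i+1})=(p_i,-q_i).
$$
Then
$$
\sum_{n\ge N}P'_n(u)Q'_n(v)=\sum_{n\ge N}P_n(u)Q_n(v)-\sum_{i\ge0}p_i(u)q_i(v).\tag{5}
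$$
Add to the two channels, respectively, the functions
$$
\sum_{n\ge N}(P_n'-P_n)(u)\,\zeta_n(x)\qquad\text{and}\qquad\sum_{n\ge N}(Q_n'-Q_n)(v)\,\zeta_n(y).
$$
Their terms are supported on inputs greater than $R+1$, and are continuous with mean zero on $\mathbb T$. Since $|\zeta_n|\le A^n$, the supremum norms of the terms of the first series sum to at most
$$
2\sum_{m\ge2N}A^m\|\hat a_m\|_\infty+2\|\hat\alpha\|_{(A)}+A^{N+1}\sum_{i\ge0}A^{2i}\|p_i\|_\infty .
$$
The second series has the analogous bound.

The first term does not involve $\eta$. As $\hat a$ and $\hat b$ are rapid, we can fix $N$ so that it is below $\delta/8$ for both series. By Lemma 2 and (4), we can then fix $\eta$ so that the other two terms total less than $\delta/8$. The modified functions are bounded, are at least $\delta/4$, are continuous on $\mathbb T$ and integrate to one. They are therefore channels.

By orthonormality, the modification replaces $(P_n,Q_n)$ by $(P'_n,Q'_n)$ and changes no other coordinate. The new maps are rapid, by (4) and because each moved coordinate at most doubles its index. By (3) and (5), their inner product is $\Gamma$. ∎

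**Step 5. The limit.** Lemma 3 yields an exact pair of every radius. Let $g_R$ and $\Theta_R$ belong to the first rule of the pair of radius $R$.

By property 1, the $g_R$ increase on $\mathbb R$ and converge locally uniformly on $\mathbb C$. Their limit $g$ is entire and positive on $\mathbb R$, and $\int g=1$ by monotone convergence. Hence
$$
\Theta(s)=\Phi^{-1}\Big(\int_{-\infty}^sg\Big)
$$
is a real-analytic bijection of $\mathbb R$ with positive derivative. Put $\psi_1=\Theta^{-1}$.

By (1), $\Theta_R\to\Theta$ pointwise. These maps are strictly increasing, so $\Theta_R^{-1}(x)\to\psi_1(x)$ for every $x$. Define $\psi_2$ from the second rules in the same way.

Once $R>\max(|X|,|Y|)$, both rules act deterministically. Their outputs thus converge almost surely to $(\psi_1(X),\psi_2(Y))\bmod1$. The outputs have density $\Gamma$ for every $R$, so the limit has density $\Gamma$ too. ∎
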